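# The Minimal Order of Distance-Based Discriminating Affinity Tensors for High-Dimension-Low-Sample-Size Data With Hidden Factors and Uneven Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Discriminating tensor spectral clustering (DTSC) treats high-dimension-low-sample-size (HDLSS) data with a fourth-order affinity tensor, designed to tend to one within a cluster and to zero on two pairs from different clusters. Its analysis requires within-cluster distances to concentrate. This article determines how far the property extends when $K$ hidden factors and sample-specific noise levels, with a joint density, perturb the distances by at least the order of the cluster separation. The sample size is fixed, $K$ is known, and the dimension $n$ grows. A distance-based tensor of order $r\ge4$ that discriminates throughout this model exists if and only if $\binom{r-K}{2}>r$. The minimal orders are thus $4,5,7,8,9,11,\dots$ for $K=0,1,2,\dots$. Moreover, a known number $c$ of clusters, each with at least two members, can be perfectly recovered from the distances among $m$ samples if and only if $\binom{m-K}{2}>m+\binom c2$. Both statements assume that the squared separation grows faster than $\sqrt n$, which is also shown to be necessary. Using raw features instead of distances saves at most one order.**

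***Index Terms*— Affinity tensor, factor model, heteroskedastic noise, high-dimension-low-sample-size (HDLSS) data, lower bound, tensor spectral clustering (TSC).**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ n,\ c,\ K$ | Numbers of samples, features, clusters, and factors. |
| $r$ | Order of an affinity tensor. |
| $z(i)$ | Cluster label of $\boldsymbol x_i$. |
| $D$ | Array $(d_{ij}^2)_{i<j}$ of squared Euclidean distances. |
| $f_i,\ s_i$ | Factor scores and noise level of $\boldsymbol x_i$. |
| $\nu,\ \Delta$ | Scales of the nuisance and of the squared separation. |
| $M_z[b]$ | Array $(b_{z(i)z(j)})_{i<j}$, for symmetric $b$ with zero diagonal. |
| $\binom x2$ | $x(x-1)/2$ for $x\ge2$, and $0$ otherwise. |
| TV | Total variation distance. |

## I. Introduction

Many clustering methods see the data only through Euclidean distances. For HDLSS data with weakly dependent features, the scaled distances approach constants determined by the clusters [1], and suitable comparisons of distances recover the clusters exactly [2]. Tensor spectral clustering (TSC) stores comparisons among several samples in an affinity tensor [3], [4]. Hu et al. [5] introduced DTSC, whose fourth-order tensor is built from anchor-based distances. Their main theorem concerns its *discriminating* property: an entry tends to one on four samples from one cluster and to zero on two pairs from two clusters.

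That theorem assumes that within-cluster distances concentrate. Two common effects violate this assumption. Hidden factors, such as batch or illumination effects, act on many features at once. In addition, some samples are noisier than others. Robustness to noise is a principal motivation for raising the order of an affinity [4], [5], so it is natural to ask what each additional order buys.

This article gives an exact answer. With $K$ hidden factors and uneven noise, everything is governed by the inequality

$$\binom{m-K}{2}>m+\binom c2. \tag{1}$$

Its case $c=1$ determines the order of a discriminating tensor, and its cases $c\ge2$ determine the sample size for perfect clustering. Under the model of Assumption 1, the contributions are the following.

1) The least order of a distance-based discriminating tensor is
$$r_K=K+\left\lfloor \frac{5+\sqrt{8K+9}}{2}\right\rfloor. \tag{2}$$
In particular, order four withstands uneven noise, orders two and three do not, and one additional factor defeats every distance-based fourth-order tensor (see Section III-B).

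2) For clusters of size at least two, a tuning-free least-squares rule clusters perfectly when (1) holds. No distance-based procedure does so when (1) fails (see Section III-C).

3) The positive results need only squared separation $\Delta\gg\sqrt n$, and this rate is optimal for distance-based methods. The lower bounds extend to procedures using raw features, with a loss of at most one order or, for $m>2c$, one sample (see Section III-D).

## II. Related Works

### A. High-Dimension-Low-Sample-Size Data Clustering

The closest guarantee for fixed sample size is due to Sarkar and Ghosh [2]. They obtain perfect clustering when the squared difference in location, or the difference in total variance, dominates the standard deviation of the squared distances. In our notation this requires $\Delta\gg\nu$, whereas we treat $\sqrt n\ll\Delta=O(\nu)$.

Strong factors have been removed in testing [6] and clustering [7], and uneven noise has been handled in principal component analysis [8]. These analyses do not identify the least sufficient sample size. Landa et al. [9] exploit the fact that uneven noise perturbs squared distances additively. The $\sqrt n$ barrier is familiar from isotropic Gaussian mixtures [10].

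### B. Tensor Spectral Clustering

Peng et al. [4] compare two pairs of samples through a ratio of Euclidean distances. DTSC [5] replaces these by the anchor-based distances $|d_{ik}-d_{jk}|$. Both constructions are instances of the following notion.

*Definition 1 (Affinity Tensor):* An affinity tensor of order $r$ assigns a number in $[0,1]$ to any $r$ distinct samples, by a measurable rule that may depend on $n$. It is *distance-based* if the rule uses only the distances among those samples. For $r\ge4$, it is *discriminating* if its entries converge in probability

1) to one when the $r$ samples belong to one cluster;
2) to zero when two clusters each supply at least two of them.

Our lower bound treats each labeling separately. It therefore also applies when zero is required for only one pairing of the indices, as in [5].

### C. Factor Analysis

Comparing the number of parameters of a factor model with the number of correlations goes back to Ledermann [11]. The corresponding identifiability theorems are due to Shapiro [12] and Bekker and ten Berge [13], and Drton et al. [14] study the polynomial constraints of the model. The distance model (4) below is the extended Euclidean model of Winsberg and Carroll [15]. Passing to the complement of the factor space and examining the squares of the resulting vectors is also a classical device [12], [16].

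We borrow these ideas. A parameter count alone does not yield our theorems, because clusters impose special linear relations among those vectors, and their separations need not be generic. The main work is to prove that the count is exact for every partition into blocks of size at least two, that every wrong partition is detected to first order, and that different partitions have overlapping laws below the threshold.

## III. Method

Section III-A describes the model. Sections III-B and III-C give the two thresholds, and Section III-D examines their optimality. All proofs appear in the Supplementary Material, which follows the references.

### A. Asymptotic Behavior of Distances

Fix $m$, $c\ge2$, and $K\ge0$, and let $n\to\infty$. The positive scales $\nu=\nu_n$ and $\Delta=\Delta_n$ satisfy
$$\sqrt n\ll\nu\le n,\qquad \Delta/\nu\to\delta\in[0,\infty).$$

*Assumption 1:* For a labeling $z:[m]\to[c]$, the samples are
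$$\boldsymbol x_i=\boldsymbol\mu_{z(i)}+\sqrt\nu\,\boldsymbol Bf_i+\sigma_i\boldsymbol\xi_i,\qquad \sigma_i^2=1+\nu s_i/n, \tag{3}$$
where the following hold.

1) The deterministic matrix $\boldsymbol B\in\mathbb R^{n\times K}$ has orthonormal columns. The locations satisfy $\|\boldsymbol\mu_p\|^2=O(n)$, $\boldsymbol B^\top(\boldsymbol\mu_p-\boldsymbol\mu_q)=0$, and $\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2/\Delta\to a_{pq}\in(0,\infty)$ for $p\ne q$.
2) The variables $(f_i,s_i)_{i\le m}$ have a joint density on $(\mathbb R^K\times(0,\infty))^m$ that does not depend on $n$.
3) The entries of the $\boldsymbol\xi_i$ are independent of each other and of $(f,s)$. They have mean zero, variance one, and uniformly bounded fourth moments.

The density may depend on the labels, so clusters may also differ along the factors. For the lower bounds we use *reference models*, in which $f_i\sim\mathcal N(0,I_K)$, $s_i\sim\mathrm{Exp}(1)$, and $\boldsymbol\xi_i\sim\mathcal N(0,I_n)$ are all independent.

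The case $\nu=\Delta=n$ has the separation considered in [5], without concentration. When $\nu=o(n)$, reference models satisfy the condition $\mathrm{Var}(d_{ij}^2)=o(n^2)$ of [5], with weaker separation.

Define
$$\Phi(f,s)_{ij}=\|f_i-f_j\|^2+s_i+s_j. \tag{4}$$

*Lemma 1 (Expansion of Distances):* Under Assumption 1,
$$D=2n\mathbf 1+\nu\,\Phi(f,s)+\Delta M_z[a^{(n)}]+R_n, \tag{5}$$
where $a^{(n)}\to a$ and $R_n=O_P(\sqrt n)$. As a function of $(f,s)$, the remainder has $C^1$ norm $O_P(\sqrt n)$ on every compact set.

*Proof:* See Section A. □

### B. Discriminating Affinity Tensor of Minimal Order

Call a partition *admissible* if each block has at least two members.

*Definition 2 (Residual):* For a partition $z'$ of the samples, let
$$\rho_{z'}(D)=\inf_{f,s,b}\big\|D-\Phi(f,s)-M_{z'}[b]\big\|_2, \tag{6}$$
where $f_i\in\mathbb R^K$, and the $s_i$ and $b_{pq}$ are unrestricted real numbers. Write $\rho_0$ for the residual of the one-block partition.

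*Proposition 1 (Separation by the Residual):* Suppose Assumption 1 holds with $\Delta\gg\sqrt n$. Let $z'$ be an admissible partition with $c'\ge1$ blocks.

1) If $z$ is constant on each block of $z'$, then $\rho_{z'}(D)=O_P(\sqrt n)$.
2) Suppose $\binom{m-K}2>m+\binom{c'}2$. If a block of $z'$ meets two true clusters that each contain at least two of the $m$ samples, then $\Delta/\rho_{z'}(D)=O_P(1)$.

*Proof:* See Section D. □

Choose a bandwidth $\tau_n$ with $\sqrt n\ll\tau_n\ll\Delta$. For a set $I$ of $r$ samples with squared distances $D_I$, put
$$\mathcal T_I=\exp\big(-\rho_0(D_I)/\tau_n\big). \tag{7}$$
Note that $\binom{r-K}2>r$ is equivalent to $r\ge r_K$.

*Theorem 1 (Minimal Order):*

1) If $r\ge r_K$ and $\Delta\gg\sqrt n$, the tensor (7) is discriminating in every model satisfying Assumption 1.
2) Let $2\le r<r_K$. In any reference model, and for any two labelings of $r$ samples, the TV between the two laws of $D$ has a limit smaller than one. The limit is zero if $\Delta=o(\nu)$. Hence no distance-based tensor of order $r$ tends to one under one labeling and to zero under another, even if it knows all model parameters.

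*Proof:* See Sections D and E. □

The transition is abrupt. For $\nu=n$, order $r_K-1$ is asymptotically uninformative at every separation $\Delta=o(n)$, whereas order $r_K$ succeeds as soon as $\Delta\gg\sqrt n$.

### C. Perfect Clustering With Minimal Sample Size

A complete clustering method may combine all the distances, for example through a tensor decomposition. The next theorem covers every such method. Its positive part uses the following rule.

**Algorithm 1** Residual Clustering

```
Input:  Samples x_1, ..., x_m; the numbers K and c.
Output: A partition of the samples.

Step 1: Compute the squared distances D.
Step 2: Evaluate (6) for each admissible partition with c blocks.
Step 3: Return a partition with the smallest residual.
```

*Theorem 2 (Minimal Sample Size):* Let $c\ge2$ and $m\ge2c$, and consider true partitions that are admissible and have $c$ blocks.

1) If (1) holds, Algorithm 1 returns the true partition with probability tending to one, in every model satisfying Assumption 1 with $\Delta\gg\sqrt n$.
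2) Suppose (1) fails, and fix $\nu$ and $L>0$. For every distance-based procedure, there are a true partition and a reference model, with $\Delta=\nu$ and all $a_{pq}>L$, for which the probability of exact recovery does not tend to one.

*Proof:* See Sections D and E. □

Part 1 places no genericity condition on the locations. It includes equidistant and collinear clusters.

### D. Optimality of the Separation and of Using Distances

*Proposition 2:* In a reference model with $\Delta=O(\sqrt n)$, for any fixed $m$ and any two labelings, the TV between the laws of $D$ has upper limit smaller than one.

*Corollary 1:* Allow arbitrary measurable functions of the raw samples.

1) If a tensor of order $r$ is discriminating in every model satisfying Assumption 1 with given $K,c,\nu,\Delta$, then $r\ge r_K-1$. In particular, no fourth-order tensor has this property when $K\ge2$.
2) Let $m>2c$. If a procedure recovers every admissible $c$-block partition with probability tending to one, in every such model with $\Delta=\nu$, then (1) holds with $m+1$ in place of $m$.

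*Proof:* See Section F for both statements. □

## IV. Examples and Results

### A. Uneven Noise Alone

Let $K=0$ and $r=4$. Denote the three sums $d_{12}^2+d_{34}^2$, $d_{13}^2+d_{24}^2$, and $d_{14}^2+d_{23}^2$ by $\Sigma_1,\Sigma_2,\Sigma_3$. Then
$$\rho_0^2=\frac16\sum_{u<v}(\Sigma_u-\Sigma_v)^2.$$
Each difference compares a quantity $d_{ik}^2-d_{jk}^2$ at two anchors $k$. One anchor leaves the unknown $s_i-s_j$, and the second cancels it.

### B. One Hidden Factor

Let $K=1$ and $t_{ij|kl}=(D_{il}+D_{jk}-D_{ik}-D_{jl})/2$. When $D=\Phi(f,s)$, this equals $(f_i-f_j)(f_k-f_l)$. Four samples satisfy no constraint, but five satisfy
$$t_{12|34}\,t_{15|23}\,t_{14|35}=t_{34|15}\,t_{23|14}\,t_{35|12},$$
a form of the classical Segre cubic. This illustrates $r_1=5$.

### C. Values of the Thresholds

**TABLE I.** Minimal order $r_K$, and least $m\ge2c$ satisfying (1)

| $K$ | 0 | 1 | 2 | 5 | 10 | 20 | 100 |
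|---|---|---|---|---|---|---|---|
| $r_K$ | 4 | 5 | 7 | 11 | 17 | 29 | 116 |
| $m$ for $c=2$ | 4 | 6 | 7 | 11 | 17 | 29 | 116 |
| $m$ for $c=3$ | 6 | 6 | 8 | 11 | 17 | 29 | 116 |
| $m$ for $c=5$ | 10 | 10 | 10 | 13 | 19 | 30 | 117 |

For large $K$, clusters are much cheaper than factors. With $K=100$, ten clusters can be recovered from 119 samples. If the nine cluster contrasts were treated as additional factors, the resulting model would impose no equation on the distances until $m=r_{109}=126$.

## V. Conclusion

This article has determined the tensor order and the sample size that distance-based methods need for HDLSS data with hidden factors and uneven noise. The fourth order used by DTSC is exactly right for uneven noise alone. With $K$ factors, the required order is $K+\sqrt{2K}+O(1)$.

The results are asymptotic in $n$, take $K$ and $c$ as known, and assume a density for the nuisance variables. The residual (6) is a nonconvex minimization, and Algorithm 1 enumerates partitions. Whether the thresholds can be attained in time polynomial in $K$ and $m$ remains open.

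## Supplementary Material

### A. Expansion and Convergence in Total Variation

*Proof of Lemma 1:* Put $a^{(n)}_{pq}=\|\boldsymbol\mu_p-\boldsymbol\mu_q\|^2/\Delta$. Expanding the squared distance gives (5) with
$$\begin{aligned}(R_n)_{ij}={}&2\big\langle\boldsymbol\mu_{z(i)}-\boldsymbol\mu_{z(j)}+\sqrt\nu\boldsymbol B(f_i-f_j),\ \sigma_i\boldsymbol\xi_i-\sigma_j\boldsymbol\xi_j\big\rangle\\&+\sigma_i^2(\|\boldsymbol\xi_i\|^2-n)+\sigma_j^2(\|\boldsymbol\xi_j\|^2-n)-2\sigma_i\sigma_j\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle.\end{aligned} \tag{8}$$
The quantities $\langle\boldsymbol\mu_p-\boldsymbol\mu_q,\boldsymbol\xi_i\rangle$, $\sqrt\nu\boldsymbol B^\top\boldsymbol\xi_i$, $\|\boldsymbol\xi_i\|^2-n$, and $\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle$ have second moments $O(n)$. Since $\nu\le n$, their coefficients in (8) are bounded in $C^1$ on compact sets, uniformly in $n$. □

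The next lemma is a simple case of known results [17].

*Suppl. Lemma 1:* Let $\theta$ have a density on an open set $\Theta\subset\mathbb R^k$. Let $F:\Theta\to\mathbb R^l$ be $C^1$, with surjective differential almost everywhere. Let $F_n$ be random $C^1$ maps, independent of $\theta$, that converge to $F$ in probability in the $C^1$ norm on compact sets. Then the law of $F_n(\theta)$ converges in TV to that of $F(\theta)$.

*Proof:* By conditioning and passing to subsequences, we may take $F_n$ deterministic. Near any point where $dF$ is surjective, appending $k-l$ coordinates makes $F$ a diffeomorphism. The density is an $L^1$ limit of finite sums of nonnegative continuous functions, each supported in a small closed ball inside such a neighborhood. Taking images does not increase the total variation norm, so it suffices to treat one such function.

For large $n$, the map $F_n$ with the same coordinates appended is also a diffeomorphism near that ball. The change-of-variables formula gives pointwise convergence of the image densities, and Scheffé's lemma gives $L^1$ convergence. Finally, discard the appended coordinates. □

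### B. The Differential of the Distance Map

Write $S^2V$ for the symmetric square of a vector space $V$, and $uv$ for the symmetric product. Let $V=\mathbb R^m/\mathbb R\mathbf 1$, and let $\chi_i\in V$ be the class of the $i$th unit vector. The linear map
$$uv\longmapsto\big((u_i-u_j)(v_i-v_j)\big)_{i<j}$$
sends $-\chi_i\chi_j$ to the unit array at $(i,j)$. By counting dimensions, it identifies $S^2V$ with the space of arrays. Under this identification,
$$\Phi(f,s)=\sum_{k=1}^K(f^{(k)})^2+\sum_{i=1}^m s_i\chi_i^2,$$
where $f^{(k)}\in V$ lists the scores on the $k$th factor.

Put
$$e=\max(m-K-1,0),\qquad N=\binom{e+1}2=\binom{m-K}2.$$
Say that $f$ has *full rank* if the span $V_f$ of the $f^{(k)}$ has codimension $e$. This holds for almost every $f$. Identify $V/V_f$ with $\mathbb R^e$, and let $g_i$ be the image of $\chi_i$. The $g_i$ span $\mathbb R^e$ and sum to zero. Conversely, every such configuration arises from some $f$: let the $f^{(k)}$ span the kernel of $u\mapsto\sum u_ig_i$.

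The induced surjection $\Gamma:S^2V\to S^2\mathbb R^e$ is
$$\Gamma(M)=-\sum_{i<j}M_{ij}\,g_ig_j. \tag{9}$$
Its kernel is spanned by the products $uv$ with $u\in V_f$, so it is the image of $\partial_f\Phi$.

For a partition $z$, let $U_z$ be the space of all arrays $M_z[b]$. Let $h_p$ be the sum of the $g_i$ in block $p$, and let $H$ be the span of the $h_p$. Since $\sum h_p=0$, the products $h_ph_q$ with $p<q$ span $S^2H$. Also $\Gamma(M_z[b])=-\sum_{p<q}b_{pq}h_ph_q$. Hence
$$\operatorname{Im}d\Phi+U_z=\Gamma^{-1}(S_z(g)),\qquad S_z(g):=\operatorname{span}\{g_i^2\}+S^2H. \tag{10}$$
Clearly $\dim S_z(g)\le m+\binom c2$.

### C. The Rank Lemma

*Suppl. Lemma 2:* Let $z$ be an admissible partition with $c\ge1$ blocks.

1) If $N\le m+\binom c2$, some configuration $g$ has $S_z(g)=S^2\mathbb R^e$.
2) Suppose $N>m+\binom c2$. Let $i\neq j$ lie in one block, let $(w_k)_{k\ne i,j}$ be nonconstant, and put $\omega=(g_i-g_j)\sum_{k\ne i,j}w_kg_k$. Some configuration $g$ has
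$$\dim\big(S_z(g)+\mathbb R\omega\big)=m+\binom c2+1.$$

In both parts, $g$ sums to zero and spans $\mathbb R^e$.

*Proof:* We consider the rank of the family consisting of the $g_k^2$, the $h_ph_q$, and, in part 2, $\omega$. Small perturbations cannot lower this rank. Since $e\le m-1$, spanning can therefore be arranged at the end.

*Step 1: Padding.* Suppose a zero-sum configuration supported on a subset $I$, called the *core*, gives rank $R$. Squares span $S^2\mathbb R^e$, so we can choose vectors $u_k$, $k\notin I$, whose squares raise the rank one at a time until it reaches $N$. Set $g_k=\epsilon u_k$ for $k\notin I$, and subtract $\epsilon\sum u_k$ from one core vector. For $\epsilon\ne0$, replacing $g_k^2$ by $u_k^2$ preserves the span. The other members of the family converge to their core values as $\epsilon\to0$. Thus, for small $\epsilon\ne0$, the rank is at least $\min(N,R+m-|I|)$.

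*Step 2: One block.* Part 1 is trivial for $e\le1$. For $e\ge2$, the core $u,v,-u-v$, with $u,v$ independent, has rank three, and padding applies.

In part 2, choose $k,l$ with $w_k\ne w_l$. Then $N>m\ge4$, so $e\ge3$. For independent $t,y,y'$, take the core
$$g_i,g_j=t\pm y,\qquad g_k,g_l=-t\pm y'.$$
Its squares span the space with basis $ty,\ ty',\ t^2+y^2,\ t^2+y'^2$. The element $\omega$ contains the nonzero term $2(w_k-w_l)yy'$. The rank is five, and padding applies.

From now on, $c\ge2$.

*Step 3: The case $e\le c$.* Here $N\le c+\binom c2$, so only part 1 occurs. Choose $h_1,\dots,h_c$ with sum zero that span a space $H$ of dimension $\min(e,c-1)$. Choose $\eta$ with $H+\mathbb R\eta=\mathbb R^e$. Give block $p$ the vectors $\eta,\ h_p-\eta,\ 0,\dots,0$. Then $S_z(g)$ contains $S^2H$, $\eta^2$, and every $h_p\eta$, so it is the whole space.

*Step 4: A core for $e>c$.* Choose $h_1,\dots,h_c$ with sum zero that span a space $H$ of dimension $c-1$. Choose a plane $E\cong\mathbb R^2$ with $E\cap H=0$. Give two members of block $p$ the vectors $h_p/2\pm y_p$, where $y_p\in H\oplus E$. Modulo $S^2H$, their squares have the same span as $y_p^2$ and $h_py_p$. The quotient $S^2(H\oplus E)/S^2H$ has dimension $2c+1$.

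*Claim.* Let $v=\sum_{p\ge2}(\gamma_ph_p+\beta_py_p)$, where either some $\beta_p\neq0$ or $\gamma_2,\dots,\gamma_c$ are not all equal. For some choice of the $y_p$, the elements $y_p^2$, $h_py_p$ $(p\le c)$, and $y_1v$ form a basis of this quotient.

The determinant of these elements is linear in $v$. The contributions of the individual terms $\beta_py_p$ and of $\sum\gamma_ph_p$ have different multidegrees in $(y_2,\dots,y_c)$, so they cannot cancel. It suffices to treat $v=y_2$ and $v=\sum_{p\ge2}\gamma_ph_p$.

Take $y_p=\eta_p+\zeta_p$, with pairwise nonparallel $\eta_p\in E$ and with $\zeta_p\in H$ to be chosen. Let $Q$ be a symmetric bilinear form on $H\oplus E$ that vanishes on $H\times H$ and annihilates the listed elements. We must show $Q=0$.

From $Q(h_p,y_p)=0$ we obtain numbers $t_p$ such that $Q(h_p,\eta)=t_p\det(\eta_p,\eta)$ for $\eta\in E$. Since $\sum h_p=0$, the vector $t$ lies in
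$$T=\Big\{t\in\mathbb R^c:\sum t_p\eta_p=0\Big\},\qquad\dim T=c-2.$$
If $\zeta_p=\sum_q\kappa_qh_q$, the condition $Q(y_p,y_p)=0$ becomes
$$Q(\eta_p,\eta_p)+2\lambda_p(t)=0,\qquad\lambda_p(t)=\sum_{q\ne p}\kappa_q\det(\eta_q,\eta_p)\,t_q. \tag{11}$$
On $T$, the coordinate $t_p$ is determined by the others. Thus $\zeta_p$ can be chosen to make $\lambda_p$ any prescribed element of the dual space $T^*$.

For $v=y_2$, take $\zeta_1=\zeta_2=0$, and let $\lambda_3,\dots,\lambda_c$ be a basis of $T^*$. Then $Q$ annihilates $\eta_1^2,\eta_2^2,\eta_1\eta_2$, so it vanishes on $E\times E$. Now (11) gives $t=0$, and $Q=0$.

For $v=\sum_{p\ge2}\gamma_ph_p$, we have $c\ge3$, and $Q(y_1,v)=0$ reads
$$\lambda(t):=\sum_{p\ge2}\gamma_p\det(\eta_p,\eta_1)\,t_p=0.$$
Suppose $\lambda$ vanished on all of $T$. Then some linear functional $\ell$ on $E$ would satisfy $\ell(\eta_1)=0$ and $\ell(\eta_p)=\gamma_p\det(\eta_p,\eta_1)$ for $p\ge2$. The first equation makes $\ell$ a multiple of $\det(\cdot,\eta_1)$, which forces all $\gamma_p$ to be equal. Hence $\lambda\ne0$ in $T^*$.

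Take $\zeta_1=\zeta_2=\zeta_3=0$, and let $\lambda,\lambda_4,\dots,\lambda_c$ be a basis of $T^*$. Then $Q$ annihilates $\eta_1^2,\eta_2^2,\eta_3^2$, so it again vanishes on $E\times E$. As before, $t=0$ and $Q=0$. This proves the claim.

*Step 5: Conclusion for $e>c$.* The claim with $v=y_2$ gives a core of $2c$ points with $\dim S_z=2c+\binom c2$. Padding proves part 1.

For part 2, let $i,j$ be the core members of block 1. Suppose first that $w$ is nonconstant outside block 1. Choose the remaining core members so that $w$ is nonconstant on them. On the core, $\omega=2y_1v$, where $\gamma_p$ and $\beta_p$ are the average and the difference of the two weights in block $p$. The claim and padding finish this case.

Otherwise, $w$ is constant outside block 1. Adding a constant to $w$ changes $\omega$ by a multiple of $g_i^2-g_j^2$. We may therefore assume that $w=0$ outside block 1 and that $w_k\ne0$ for a third member $k$ of block 1. Then $N>m+\binom c2\ge2c+1+\binom c2$, so there is a vector $u\notin H\oplus E$.

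Add $k$ to the core with $g_k=\epsilon u$, subtracting $\epsilon u$ from another core vector. We have $g_k^2/\epsilon^2=u^2$ and $\omega/\epsilon\to2w_ky_1u$. These two elements are independent modulo $S^2(H\oplus E)$. For small $\epsilon$, this core of $2c+1$ points has rank $2c+2+\binom c2$, and padding finishes the proof. □

### D. Proofs of the Positive Results

*Proof of Proposition 1:* Write $\rho=\rho_{z'}$ and $\varphi(f)=\Phi(f,0)$. Let $W$ be the sum of $U_{z'}$ and the space of arrays $(s_i+s_j)$. Then $\rho$ is the distance to the cone $\mathcal V=\operatorname{Im}\varphi+W$. It is 1-Lipschitz, positively homogeneous, and invariant under translation by $W$. Part 1 follows from (5), because $M_z[a^{(n)}]\in U_{z'}$.

For part 2, put $M=M_z[a]$ and $\delta_n=\Delta/\nu$. By (5),
$$\rho(D)/\Delta=\rho\big(\varphi(f)+\delta_nM\big)/\delta_n+o_P(1). \tag{12}$$
It suffices to show that the first term on the right has a positive lower limit for almost every $f$.

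*Transversality.* Let $\mathcal K$ be the linear space of arrays that lie in $\operatorname{Im}d\Phi+U_{z'}$ for almost every $f$. It is invariant under exchanging two indices in one block of $z'$.

Take $i,j$ in one block of $z'$, from true clusters $p\neq q$ that both have further members. The weights $w_k=M_{ik}-M_{jk}$ equal $-a_{pq}$ at another member of cluster $p$, and $a_{pq}$ at another member of cluster $q$. They are therefore nonconstant. If $M'$ is obtained from $M$ by exchanging $i$ and $j$, then (9) gives $\Gamma(M-M')=-\omega$.

By (10), the space $\operatorname{Im}d\Phi+U_{z'}$ has codimension at least $N-m-\binom{c'}2$ at every full-rank $f$. By Suppl. Lemma 2, adjoining $M-M'$ gives a codimension below this bound at some $f$. Minors are polynomials in $f$, so the same holds for almost every $f$. Hence $M-M'\notin\mathcal K$, and consequently $M\notin\mathcal K$.

*A separating polynomial.* Let $k$ be the maximal rank of $d\varphi$ modulo $W$, which is attained almost everywhere. Choose $f_0$ attaining it with $M\notin\operatorname{Im}d\varphi(f_0)+W$. Choose linear functionals $\ell_1,\dots,\ell_k$ that vanish on $W+\mathbb RM$ and are independent on $\operatorname{Im}d\varphi(f_0)$. Choose $\ell_0$ vanishing on $W$, with $\ell_0(M)=1$.

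The Jacobian criterion states that real polynomials are algebraically independent exactly when their differentials are linearly independent at some point. Thus $\ell_1\varphi,\dots,\ell_k\varphi$ are algebraically independent, while $\ell_0\varphi,\dots,\ell_k\varphi$ are not. These are quadratic forms, so they satisfy a nonzero homogeneous relation $P$, which we take of least degree.

The relation involves the variable of index zero. By minimality, its derivative $\partial_0P$ in that variable is not a relation. The polynomial $F=P(\ell_0,\dots,\ell_k)$ vanishes on $\mathcal V$. Therefore
$$G(f,t)=F(\varphi(f)+tM)/t$$
is a polynomial, and $G(\cdot,0)=(\partial_0P)(\ell_0\varphi,\dots,\ell_k\varphi)$ is nonzero.

We also have $G(\lambda f,\lambda^2t)=\lambda^{2\deg P-2}G(f,t)$. If $G(\cdot,t)$ vanished identically for one $t>0$, it would do so for all $t>0$, and hence for $t=0$. It follows that $G(f,\delta)\ne0$ for almost every $f$.

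Finally, $F$ is Lipschitz on bounded sets and $0\in\mathcal V$. Hence $|F|\le C\rho$ on each bounded set, with $C$ depending on the set. This gives
$$\liminf_n\ \rho\big(\varphi(f)+\delta_nM\big)/\delta_n\ \ge\ |G(f,\delta)|/C_f>0$$
for almost every $f$. Since $f$ has a density, (12) proves part 2. □

*Proof of Theorem 1, part 1:* Apply Proposition 1 to the $r$ samples with the one-block partition, and use $\sqrt n\ll\tau_n\ll\Delta$. □

*Proof of Theorem 2, part 1:* The true partition has residual $O_P(\sqrt n)$. Any other admissible partition $z'$ with $c$ blocks has a block meeting two true clusters, so $\Delta/\rho_{z'}=O_P(1)$. There are finitely many partitions, and $\Delta\gg\sqrt n$. □

### E. Proofs of the Lower Bounds

Call a point *regular* for a map if the differential is surjective there. If a random vector has a positive density, its image law has an almost everywhere positive density component near the image of any regular point. This follows by choosing local coordinates in which the map is a projection.

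*Proof of Theorem 1, part 2:* Apply Suppl. Lemma 2 with $m=r$ and one block. By (10), $\Phi$ is regular somewhere, and hence almost everywhere. By Lemma 1 and Suppl. Lemma 1, the law of $(D-2n\mathbf 1)/\nu$ under a labeling $z$ converges in TV to that of
$$\Phi(f,s)+\delta M_z[a].$$
For $\delta=0$, this law does not depend on $z$.

In general, the images of the regular points with all $s_i>0$ form a nonempty open cone, because $\Phi(\lambda f,\lambda^2s)=\lambda^2\Phi(f,s)$. The density of $\Phi(f,s)$ is almost everywhere positive on this cone. The cone contains arbitrarily large balls, so any two of its translates share an open set. The two limiting laws are therefore not mutually singular. □

*Proof of Theorem 2, part 2:* Let $b^0$ have all off-diagonal entries equal to one. It is the squared-distance matrix of a regular simplex. Hence it has an open neighborhood $\mathcal B$, among symmetric zero-diagonal matrices, consisting of squared-distance matrices of affinely independent points in $\mathbb R^c$.

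*Step 1: A first-order coincidence.* We find distinct admissible partitions $z,z'$, a full-rank $f$, and $b'\in\mathcal B$ such that
$$S_z(g)=S_{z'}(g)=S^2\mathbb R^e,\qquad M_z[b^0]-M_{z'}[b']\in\operatorname{Im}d\Phi. \tag{13}$$
Start with any admissible $z$ having $c$ blocks.

If $e\le c$, use the configuration from Step 3 of Section C. Obtain $z'$ by exchanging the members carrying $\eta$ in blocks 1 and 2. The block sums are unchanged, so (13) holds with $b'=b^0$.

If $e>c$, then $N\ge2c+1+\binom c2$, and the failure of (1) forces $m>2c$. Use the padded configuration that proves part 1 of Suppl. Lemma 2. Obtain $z'$ by moving one noncore index to another block. Write $\hat g_i=g_i$ on the core and $\hat g_i=u_i$ elsewhere. For each of the two partitions, consider the linear map
$$(\kappa,b)\longmapsto\sum_i\kappa_i\hat g_i^2-\sum_{p<q}b_{pq}h_ph_q.$$
The block sums differ by $O(\epsilon)$, so both maps converge to the same surjective map as $\epsilon\to0$. For small $\epsilon\neq0$, both are surjective. Moreover, the value of the first at $(0,b^0)$ equals the value of the second at some $(\kappa,b')$ with $b'\in\mathcal B$. This gives (13).

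*Step 2: An exact coincidence.* Put $\Psi_z(f,s,b)=\Phi(f,s)+M_z[b]$, and fix $s$ with positive entries. By (13), there are $\dot f,\dot s$ such that, as $t\downarrow0$,
$$\Psi_{z'}(f+t\dot f,\ s+t\dot s,\ tb')=\Psi_z(f,s,tb^0)+O(t^2).$$
The map $\Psi_{z'}$ is regular at $(f,s,0)$. By the inverse function theorem, an $O(t^2)$ change in its arguments removes the error. For small $t>0$, both points are regular, their noise levels are positive, and their third arguments lie in $t\mathcal B$.

For $\alpha_1,\dots,\alpha_c\in\mathbb R^c$, let $b(\alpha)_{pq}=\|\alpha_p-\alpha_q\|^2$. This map is regular at affinely independent configurations, by Section B with $e=0$. Hence the polynomial maps
$$\Psi_z(f,s,b(\alpha))\quad\text{and}\quad\Psi_{z'}(f,s,b(\alpha)) \tag{14}$$
have regular points with a common image. After scaling $(f,s,\alpha)$ to $(\lambda f,\lambda^2s,\lambda\alpha)$, both points satisfy $\min_{p\ne q}b(\alpha)_{pq}>L$.

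*Step 3: A prior on the locations.* Let $\boldsymbol C\in\mathbb R^{n\times c}$ have orthonormal columns orthogonal to those of $\boldsymbol B$. Set $\boldsymbol\mu_p=\sqrt\nu\,\boldsymbol C\alpha_p$. Draw $\alpha$, independently of everything else, from a density that is positive exactly on $\{\min_{p\ne q}b(\alpha)_{pq}>L\}$.

By (8), the $C^1$ bound of Lemma 1 also holds jointly in $(f,s,\alpha)$. Suppl. Lemma 1 shows that the two mixture laws of $(D-2n\mathbf 1)/\nu$ converge in TV to the laws of (14). By Step 2, those laws are not mutually singular.

If a procedure recovered both $z$ and $z'$ with probability tending to one for every $\alpha$, dominated convergence would force the TV between the mixtures to tend to one. This is a contradiction. □

### F. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2:* Choose a subspace $A$ of dimension $K+c$ containing the columns of $\boldsymbol B$ and all location differences. Couple the two labelings by using the same $f,s,\boldsymbol\xi$. Condition on $f,s$ and on the noise components in $A$.

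The contribution of $A^\perp$ to $D_{ij}$ is
$$\sigma_i^2Y_{ii}+\sigma_j^2Y_{jj}-2\sigma_i\sigma_jY_{ij},$$
where $Y$ is an independent standard $m\times m$ Wishart matrix with $n'=n-K-c$ degrees of freedom. The contributions of $A$ under the two labelings differ by $O_P(\Delta+\sqrt\Delta)=O_P(\sqrt n)$. Since $\sigma_i\ge1$, this difference is reproduced by a shift of size $O_P(\sqrt n)$ in the off-diagonal entries of $Y$.

For fixed $m$, the matrix $(Y-n'I)/\sqrt{n'}$ converges in TV to a nondegenerate Gaussian symmetric matrix [18]. Choose $C$ so that the shift has norm at most $C\sqrt n$ with probability at least $1/2$. On that event, the conditional TV is at most $1-\epsilon_C+o(1)$ for some $\epsilon_C>0$. Averaging proves the proposition. □

*Proof of Corollary 1:* In a reference model, draw one additional sample $\boldsymbol x_0$ and an independent Haar orthogonal matrix $\boldsymbol O$. Put $\boldsymbol y_i=\boldsymbol O(\boldsymbol x_i-\boldsymbol x_0)$.

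Condition on the sequence $(\boldsymbol O,\boldsymbol x_0)$ indexed by $n$. Gaussian tail bounds give $\|\boldsymbol x_0\|^2=O(n)$ almost surely. The $\boldsymbol y_i$ therefore satisfy Assumption 1, with loadings $\boldsymbol O\boldsymbol B$ and locations $\boldsymbol O(\boldsymbol\mu_p-\boldsymbol x_0)$. The assumed procedure succeeds on them, and by dominated convergence it also succeeds unconditionally.

Given the original samples, the law of $(\boldsymbol y_i)$ depends only on the distances among them and $\boldsymbol x_0$. We have thus obtained a randomized distance-based procedure that uses one more sample. Randomization cannot increase TV, so part 1 follows from Theorem 1.

For part 2, suppose (1) fails at $m+1$. Since $m+1\ge2c+2$, the construction in Section E has a noncore index that is not moved. Use it as $\boldsymbol x_0$. Deleting it leaves $z$ and $z'$ distinct and admissible. The procedure would then distinguish the two mixtures of Step 3 with vanishing error, which is impossible. □
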